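# A short proof that toll optimization is strongly NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Labbé, Marcotte and Savard that maximizing toll revenues on a transportation network is strongly NP-complete. The reduction goes directly from satisfiability. It uses one commodity, an acyclic network, nonnegative tolls, the three costs 0, 1 and 4, and the fixed revenue target 4. Two variants cover tolls of arbitrary sign and, for nonnegative tolls, recover the known NP-hardness of approximation within $2-\epsilon$ without the PCP theorem.

**Keywords:** Pricing. Networks. Bilevel. Complexity.

## 1 Introduction

We study a pricing problem with two decision levels. A leader places tolls on some arcs of a network, the users respond by following shortest paths, and the leader collects the tolls on these paths. Labbé, Marcotte and Savard [11] introduced this Toll Optimization Problem (TOP) and showed that it is strongly NP-complete, even for one origin-destination pair. The purpose of this paper is to give a simpler proof of their theorem.

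In [11], membership in NP is derived from an exact penalty reformulation, and hardness from the directed Hamiltonian path problem. That reduction is brief, but it needs negative costs and positive lower bounds on tolls, and it starts from a problem whose hardness takes a gadget construction of its own [8]. Roch, Savard and Marcotte [12] dispensed with negative costs and positive bounds by reducing from 3-SAT. They build a subnetwork for each of the $m$ clauses, link consecutive subnetworks by pairs of arcs, and identify the tolls along any path that earns $3m-2$. Joret [7] combined similar gadgets with the PCP theorem to prove APX-hardness. Chalermsook, Laekhanukit and Nanongkai [4] and Briest and Khanna [2] reached the factor $2-\epsilon$ by means of parallel repetition.

In these reductions from logic, revenue is collected constraint by constraint. Our simplification is to let a single arc decide the outcome. We place the variables before this arc and the clauses after it, so that every contradiction jumps over it and caps its toll. No variable or clause then needs a gadget or a price of its own, and the analysis comes down to $1+1+1<4$. The only results cited in the proof are the NP-completeness of satisfiability and textbook facts on linear programming and shortest paths.

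Several ingredients are borrowed. The arrangement of variable layers followed by clause layers is the one used by Kováč [10, Theorem 1] for paths avoiding forbidden pairs, a problem proved hard by Gabow, Maheshwari and Osterweil [6]. Untolled shortcuts between contradictory literals come from [12]. Bounding the revenue through an untolled path and closing arcs with large tolls are devices of [11]. The membership argument is the standard one of guessing the lower level solution and solving a linear program; compare [11, Section 3.3] and Buchheim [3]. Our contribution is the cost structure that puts these pieces together.

Section 2 states the model. Section 3 contains the complete proof of the theorem. Section 4, on which that proof does not depend, treats subsidies and approximation, and Section 5 concludes.

## 2 The toll setting model

Let $(N,A)$ be a directed graph with rational arc costs $c_a$. The arc set is split into a set $A_1$ of toll arcs and a set $A_2$ of untolled arcs. The leader selects a toll $T_a\ge l_a$ for each $a\in A_1$, where $l_a$ is rational or $-\infty$, and we put $T_a=0$ on $A_2$. We call $c_a+T_a$ the *length* of arc $a$, as opposed to its *cost* $c_a$. The tolls may not create a cycle of negative length.

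Each commodity $k$ has an origin, a destination and a rational demand $d_k>0$, and has at least one untolled path. It travels on a shortest path $p_k$, with ties resolved to the leader's advantage. Writing $c(p)$ and $T(p)$ for the total cost and total toll of a path $p$, we obtain the decision problem

> (TOP) Given the network and a rational $\tau$, are there tolls $T\ge l$ and corresponding shortest paths $p_k$ such that $\sum_k d_k\,T(p_k)\ge\tau$?

**Remark:** In [11] the lower level is written with arc flows, which makes no difference. An optimal flow splits into shortest paths and cycles of zero length. A positive total toll on such a cycle would make the revenue unbounded, a case excluded in [11]. Deleting the cycles and moving each commodity to its most profitable path therefore loses no revenue.

We denote by $p[i,j]$ the portion of $p$ between nodes $i$ and $j$. If $p$ is a shortest path, then so is $p[i,j]$. In particular, an untolled arc $(i,j)$ bounds the length of $p[i,j]$ by $c_{ij}$.

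## 3 Computational complexity

**Theorem 1** *TOP is strongly NP-complete. It remains NP-complete for a single commodity of unit demand on an acyclic network, with costs in $\{0,1,4\}$, all lower bounds equal to zero, and $\tau=4$.*

**Proof.** *Membership in NP.* The certificate is the list of paths $p_k$. By shortest path duality [1], the tolls create no negative cycle and make every $p_k$ a shortest path if and only if there are potentials $\lambda^k$ such that

$$\lambda^k_j-\lambda^k_i\le c_a+T_a\quad\text{for all } k \text{ and } a=(i,j)\in A,\quad\text{with equality if } a\in p_k .$$

Maximizing $\sum_k d_kT(p_k)$ under these constraints and $T\ge l$ is a linear program in $(T,\lambda)$. Its value can be compared with $\tau$ in polynomial time [9].

*The network.* We reduce from satisfiability of formulas in conjunctive normal form, which is NP-complete [5, 8]. Let $F$ have variables $z_1,\dots,z_n$ and nonempty clauses $C_1,\dots,C_m$, with $n,m\ge1$. Put $X_g=\{z_g,\bar z_g\}$ and arrange the nodes in layers

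$$\{s\},\ X_1,\dots,X_n,\ \{u\},\ \{v\},\ C_1,\dots,C_m,\ \{t\},$$

each occurrence of a literal being a separate node. Join every node to every node of the next layer by a toll arc of cost 0 and lower bound 0. Add the following untolled arcs (see Figure 1):

- the arc $(s,t)$, of cost 4;
- the arcs $(s,u)$ and $(v,t)$, of cost 1;
- a *conflict arc* of cost 1 from each literal of a variable layer to each occurrence of its negation in a clause layer.

One unit of demand goes from $s$ to $t$. The network is acyclic and is built in polynomial time.

An $s$–$t$ path made of toll arcs selects a truth assignment, and then one literal in each clause. A selected clause literal is false exactly when it is the head of a conflict arc whose tail is on the path. Hence $F$ is satisfiable if and only if some $s$–$t$ path of toll arcs contains no two nodes joined by a conflict arc.

*If $F$ is unsatisfiable, the revenue is at most 3.* Fix any tolls and a shortest path $p$. Its length is at most 4, because of $(s,t)$. If $p$ uses an untolled arc, then $c(p)\ge1$ and $T(p)\le 3$. Otherwise $p$ contains both ends of a conflict arc $(i,j)$, and visits $s,i,u,v,j,t$ in this order. The subpaths $p[s,u]$, $p[i,j]$ and $p[v,t]$ cover $p$, and each is bypassed by an untolled arc of cost 1. As tolls are nonnegative,

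$$T(p)\le 1+1+1=3 .$$

*If $F$ is satisfiable, the revenue 4 is attained.* Take an $s$–$t$ path $p$ of toll arcs containing no two nodes joined by a conflict arc. Charge 1 on its first arc, 2 on $(u,v)$, 1 on its last arc and 0 on its other arcs. Charge 4 on every toll arc outside $p$. Then $p$ has length 4 and earns 4, so it suffices to show that no $s$–$t$ path is shorter.

A shorter path $q$ would avoid $(s,t)$ and all toll arcs outside $p$. A conflict arc on $q$ would be preceded and followed by toll arcs, so both its ends would lie on $p$, which is impossible. Thus $q$ uses $(u,v)$, of length 2. It also pays at least 1 to leave $s$ and at least 1 to enter $t$. Its length is therefore at least 4, a contradiction.

All numerical data are bounded by 4, so the NP-completeness is strong. □

```
+------------ 1 ----------->+     +------------ 1 ----------->+
|                           |     |                           |
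s ==> X1 ==> ... ==> Xn ==> u ==> v ==> C1 ==> ... ==> Cm ==> t
|             |                                 |             |
|             +------- conflict arcs: 1 ------->+             |
+----------------------------- 4 ---------------------------->+
```

Figure 1: The network. Double arrows stand for toll arcs of cost 0.

**Remark:** If the revenue is required to exceed $\tau$ strictly, the same proof applies with $\tau=3$.

For an illustration, take $F=(z_1\vee z_2)\wedge\bar z_1$ and mark the clause nodes with primes. The conflict arcs are $(\bar z_1,z_1')$, $(\bar z_2,z_2')$ and $(z_1,\bar z_1')$. The path $s,\bar z_1,z_2,u,v,z_2',\bar z_1',t$ earns 4 with the tolls $1,0,0,2,0,0,1$. If it went through $z_1'$ instead of $z_2'$, the arc $(\bar z_1,z_1')$ would limit the toll on $(u,v)$ to 1.

## 4 Two variants

The construction also gives short proofs of two later strengthenings of the theorem of [11]. Both concern one commodity of unit demand, an acyclic network and nonnegative costs.

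### 4.1 Subsidies are allowed

Strong NP-hardness for unrestricted tolls is due to [12]. In our upper bound, the sign of the tolls mattered only because the three subpaths overlap. A few arcs of zero cost remove the overlap.

**Proposition 1** *For any fixed $l\in[-\infty,0]$, TOP is NP-complete for a single commodity of unit demand on an acyclic network, with costs in $\{0,1,4\}$, all lower bounds equal to $l$, and $\tau=4$.*

**Proof.** Membership was shown above. Use the layers

$$\{s\},\ X_1,\{u_1\},\dots,X_n,\{u_n\},\ \{v_1\},C_1,\dots,\{v_m\},C_m,\ \{t\}.$$

Consecutive layers are completely joined by arcs of cost 0. The arcs from $X_g$ to $u_g$ and from $v_h$ to $C_h$ are untolled, and the others are toll arcs. Keep $(s,t)$ and the conflict arcs, and add untolled arcs $(s,u_g)$ and $(v_h,t)$ of cost 1 for all $g$ and $h$.

Let $F$ be satisfiable, and let $p$ be a path through all layers that contains no two nodes joined by a conflict arc. Set the tolls as in Theorem 1, with $(u_n,v_1)$ in place of $(u,v)$. Variable literals are still entered only by toll arcs, and clause literals are still left only by toll arcs. The same argument therefore gives revenue 4.

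Let $F$ be unsatisfiable, and let $p$ be a shortest path for arbitrary tolls. If $c(p)\ge1$, then $T(p)\le3$. Otherwise $p$ meets every layer, so it contains both ends $i\in X_g$ and $j\in C_h$ of a conflict arc. The subpath $p[s,i]$ has the same length as $p[s,u_g]$, hence at most 1. The subpath $p[j,t]$ has the same length as $p[v_h,t]$, hence at most 1. Finally, $p[i,j]$ has length at most 1. These three subpaths partition $p$, so $T(p)\le3$. □

### 4.2 The optimum is to be approximated

The gap between 3 and 4 in Theorem 1 already shows that no approximation ratio below $4/3$ is achievable unless P = NP, which implies the theorem of [7]. We now recover the bound of [4]. The chain of blocks with half-price shortcuts is taken from [7, 4, 2]. The difference is that each of our blocks holds the whole formula rather than one constraint, which makes the PCP theorem unnecessary.

**Proposition 2** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate the maximum revenue within a factor $2-\epsilon$, even for a single commodity on an acyclic network with nonnegative costs and all lower bounds equal to zero.*

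**Proof.** Let $r=\lceil 8/\epsilon\rceil$ and let the *blocks* $B_1,\dots,B_r$ be copies of the sequence of layers $X_1,\dots,X_n,C_1,\dots,C_m$. Arrange them as

$$\{w_0\},\ B_1,\ \{w_1\},\ \dots,\ B_r,\ \{w_r\},\qquad s=w_0,\quad t=w_r,$$

and join consecutive layers completely by toll arcs of cost 0. Add untolled arcs $(w_{h-1},w_h)$ of cost 2. For all $g<h$, add an untolled conflict arc of cost $h-g+1$ from each variable literal of $B_g$ to each occurrence of its negation in a clause layer of $B_h$.

If $F$ is satisfiable, let $p$ select the same satisfying assignment, and true clause literals, in every block. Charge 2 on the arcs of $p$ that leave $w_0,\dots,w_{r-1}$, charge 0 on its other arcs, and charge $2r$ on the remaining toll arcs. As before, a path shorter than $2r$ cannot use a conflict arc. It must then visit every $w_h$ and pay at least 2 on leaving each of $w_0,\dots,w_{r-1}$, a contradiction. So $p$ is a shortest path, and it earns $2r$.

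If $F$ is unsatisfiable, let $p$ be a shortest path for any nonnegative tolls. Its length is at most $2r$. Call $B_h$ *traversed* if $p$ goes from $w_{h-1}$ to $w_h$ on toll arcs only. Every other block is entered, left or jumped over by an untolled arc of $p$. An untolled arc costs at least the number of blocks that it affects in this way, so $c(p)$ is at least the number of untraversed blocks.

If at most one block is traversed, then $T(p)\le 2r-(r-1)=r+1$. Otherwise let $B_g$ and $B_h$ be the first and last traversed blocks, so that $c(p)\ge(g-1)+(r-h)$. The assignment selected in $B_g$ falsifies some clause, so $p$ contains both ends of a conflict arc $(i,j)$ from $B_g$ to $B_h$. The subpaths $p[s,w_g]$, $p[i,j]$ and $p[w_{h-1},t]$ cover $p$. Bounding each by its untolled bypass and subtracting $c(p)$ gives

$$T(p)\le 2g+(h-g+1)+2(r-h+1)-(g-1)-(r-h)=r+4 .$$

Since $2r/(r+4)>2-\epsilon$, an approximation within $2-\epsilon$ would decide whether $F$ is satisfiable. □

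## 5 Conclusion and extensions

Toll optimization is hard even when the only question is whether one user can be made to pay 4 rather than 3. It suffices to make every inconsistent choice open a shortcut around one and the same arc.

The method has a limit in its present form. On the networks of Proposition 2, a toll of 1 on each toll arc leaving $w_0,\dots,w_{r-1}$, and 0 elsewhere, always earns $r$ out of at most $2r$. Narrowing the gap between the factor 2 and the logarithmic guarantee of [12] would thus require a different construction.
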